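# How Much Recall Does Trial and Error Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning rule has *recall k* if a player's choice depends only on her own actions and payoffs in the last $k$ periods. We show that recall three is enough to play a pure Nash equilibrium an arbitrarily high proportion of the time, in all games of bounded size that have such an equilibrium and no payoff ties. The main result is that recall two is not enough. There is a $\delta>0$ such that no rule with recall two, used by everyone, achieves equilibrium play $1-\delta$ of the time from every initial state in almost all such games with one to four players and two actions each. The rule may depend on the numerical payoffs in any way. For games of bounded size with a pure equilibrium, recall four suffices in both classes covered by Young's (2009) interactive trial and error learning: interdependent games and two-person games.

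## 1. Introduction

A shopkeeper posts a price each morning and finds out each evening what she earned. She does not know how many competitors she has or what they charge. Suppose also that she keeps no books, and remembers only her prices and earnings over the last few days. If everyone in the market is like her, how many days must they remember in order to find an equilibrium and stay there most of the time?

Several rules reach equilibrium using only a player's own actions and payoffs. Regret testing does so by averaging over long samples (Foster and Young, 2006; Germano and Lugosi, 2007). Comparing experiments with a stored benchmark works in weakly acyclic games (Marden, Young, Arslan, and Shamma, 2009). Young (2009) added four moods to the benchmarks. His *interactive trial and error learning* plays a pure equilibrium most of the time, provided that one exists and the game is interdependent or has two players. Pradelski and Young (2012) refined it to select efficient equilibria. Babichenko (2012) showed that rules of this kind can neither converge almost surely to pure equilibrium in all generic games, nor play it most of the time in all games that have one.

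Moods and benchmarks are internal variables, which cannot be read off any fixed number of past periods. The role of recall is better understood when players know their own payoff functions and observe one another's actions. In that setting two periods suffice for almost sure convergence to a pure equilibrium, and one does not (Hart and Mas-Colell, 2006). Jaggard, Lutz, Schapira, and Wright (2014) found the exact requirement for every size of game. When only payoffs are observed, comparing the last two periods is known to work in potential games (Goto, Hatanaka, and Fujita, 2011; Marden and Shamma, 2012; Zhu and Martínez, 2013). One might therefore expect two periods to suffice in general.

We show that the correct number for games without payoff ties is three. The criterion is the one that Young's rule meets. Everyone uses the same stationary rule, which may be tuned to the desired accuracy and to a bound on the size of the game. It must then work from every initial state, in every game within the bound that has a pure equilibrium. We give a rule with recall three that meets this criterion without moods or benchmarks. We then prove that every rule with recall two fails it, already in games with at most four players and two actions each. Finally, we show that a fourth period recovers both of Young's theorems, which allow payoff ties.

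## 2. Learning with bounded recall

Let $G$ be a game with $n\ge1$ players, action sets $A_i=\{0,\dots,m_i-1\}$ with $m_i\ge2$, joint action space $A=\prod A_i$, and payoff functions $u_i:A\to\mathbb R$. It has *no ties* if each $u_i$ is one-to-one. A player's *record* of a period is the pair consisting of her action and her payoff.

**Definition.** A *rule with recall $k$* specifies, for each size of action set, a function from a player's last $k$ records to probability distributions over her actions. It is *ordinal* if it depends on the recorded payoffs only through their order.

The players randomize independently, so a rule induces a Markov chain on $A^k$. The *state* is the list of the last $k$ joint actions.

**Definition.** A rule *$\delta$-learns* $G$ if, from every initial state, the long-run proportion of periods in which a pure Nash equilibrium is played is almost surely at least $1-\delta$.

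Consider the following ordinal rule with recall three. Say that a player *trembles* if she draws an action uniformly at random. Fix $0<\varepsilon\le1/4$ and let $\eta=\sqrt\varepsilon$. Write her last three records with the oldest first, using different letters for different records.

| Records | Intended action | Probability of trembling instead |
|---|---|---|
| $xxx$ | the action in $x$ | $\varepsilon$ |
| $xxy$ | the action in $x$ | $\eta$ |
| $xyx$ | the action in $x$ | $0$ |
| $yxx$ | the action in $y$ if $y$ paid more than $x$, otherwise the action in $x$ | $0$ |
| $xyz$ | none | $1$ |

We call this *learning by repeated trials*, because a player whose experiment succeeds goes back and runs it again.

**Theorem 1.** *For all $N$ and $m$ there is a constant $C$ with the following property. Learning by repeated trials $C\sqrt\varepsilon$-learns every game that has at most $N$ players, at most $m$ actions per player, no ties, and a pure Nash equilibrium.*

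**Theorem 2.** *There is a $\delta>0$ such that no rule with recall two $\delta$-learns all games that have one to four players, two actions per player, no ties, and a unique pure Nash equilibrium. Indeed, for each such rule there is an $n\le4$ for which the $n$-player games of this kind that it fails to $\delta$-learn do not form a Lebesgue null set.*

The rule in theorem 2 need not be ordinal, continuous, or symmetric between the two actions. Nothing is assumed about the relative sizes of its probabilities.

## 3. Discussion

The idea behind theorem 1 is that a successful experiment is conspicuous. At an equilibrium, a lone experiment disturbs the other players once, and they react with probability of order $\eta$. Away from equilibrium, a successful experiment is repeated until someone does react. This can produce three different joint actions in a row, which everyone notices, and a general search follows. Jaggard et al. (2014) also coordinate players through patterns of repetition in three periods, in a model where actions are observed. The third period does a job similar to that of Young's watchful and hopeful moods: it prevents a passing disturbance from being taken for a lasting one.

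With two periods, a player who has just returned from a failed experiment remembers that she switched and that her payoff rose. So does a player who has just made a successful experiment. Neither can tell which she is.

This observation is not yet a proof. A rule might use the numerical payoffs, favor one action, or store information in patterns of activity that pass between players. We first remove the numerical payoffs by a limiting argument. We then use games with at most three players to show that a successful rule must be *calm*: experiments away from one of the two actions, when they fail, almost never provoke a reaction. Finally we give a four-person game that defeats every calm rule. It contains a disequilibrium region that can be left only through a certain kind of mistake, and the same kind of mistake upsets the equilibrium at a comparable rate.

## 4. Proof of theorem 1

In this section and in section 7, $c>0$ and all implied constants depend only on $N$ and $m$. Let $E$ be the set of states in which the same pure equilibrium was played in every remembered period. It suffices to establish two properties.

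**(a)** From every state, the expected time to reach $E$ is $O(1/\varepsilon)$.

**(b)** From a state in $E$, the process leaves $E$ with probability $O(\varepsilon)$. It leaves and fails to return within six periods with probability $O(\varepsilon\eta)$.

Given these, the expected time spent outside $E$ between successive periods in $E$ is $O(\varepsilon)+O(\varepsilon\eta/\varepsilon)=O(\eta)$. The same bound then holds for the long-run proportion of time outside $E$.

Since there are no ties, two of a player's records agree exactly when the two joint actions agree. Hence everyone uses the same row of the table.

For (b), suppose that one player deviates from the equilibrium $e$, producing $b$. Unless someone trembles in the next period, the states are $(e,e,b)$, $(e,b,e)$, $(b,e,e)$, $(e,e,e)$. Simultaneous trembles at $e$ have probability $O(\varepsilon^2)$, so (b) follows.

For (a), it is enough to describe from each state an attempt that takes expected time $O(1/\varepsilon)$ and reaches $E$ with probability at least $c$. First let $n\ge2$, and fix a pure equilibrium $e$.

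Suppose the pattern is $xyz$. While this pattern lasts, every joint action has probability $1/|A|$. Since $|A|\ge4$, we can choose two further joint actions, each different from $e$ and from its two predecessors. There are at least two unilateral deviations from $e$, so in at most one more step we can end with such a deviation $b$ while keeping the pattern. Now choose $e$ twice. The state $(b,e,e)$ leads to $(e,e,e)$. Thus $E$ is reached in bounded time with probability at least $c$.

Next consider a state $(a,a,b)$ with $b\ne a$. If some player has $a_i=b_i$, a lone tremble by her to another action produces the pattern $xyz$. If there is no such player, then $b$ differs from $a$ in at least two coordinates, and a lone tremble by anyone away from $a$ produces it. So, conditional on a tremble, $xyz$ arises with probability at least $c$.

Without trembles the process runs
$$(a,a,b)\to(a,b,a)\to(b,a,a)\to(a,a,b'),$$
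where $b'$ may equal $a$. From any state in this sequence, within expected time $O(1/\eta)$, either there is a tremble of the kind just considered or the state becomes $(a,a,a)$. If $a$ is not an equilibrium, the next tremble comes within expected time $O(1/\varepsilon)$, and with probability at least $c$ it is a lone profitable deviation $b$. Then $b'=b$, so the cycle repeats until someone trembles. This proves (a) for $n\ge2$.

Now let $n=1$. A cycle in which $b$ is better than $a$ ends with a tremble, which with probability at least $c$ leads to $(a,b,b)$ and then to $(b,b,b)$. The pattern $xyz$ leads to $yxx$ with probability at least $c$. So from any state the process reaches a constant state with probability at least $c$, and from there it reaches the best action in the same way. ∎

## 5. Proof of theorem 2: preliminaries

Call a game *admissible* if it is of the kind described in theorem 2, and denote its equilibrium by $e$. States are now pairs $(a,b)$, with $b$ the more recent. The process is *at rest at $a$* in the state $(a,a)$.

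**Claim 1.** *Let $\delta<1/2$, and suppose that some rule with recall two $\delta$-learns almost every admissible game. Then there is an ordinal rule with recall two such that:*

*i) a player with two identical records switches with positive probability;*

*ii) in every admissible game, some recurrence class has a stationary distribution $\pi$ with $\pi(e,e)\ge1-2\delta$.*

**Proof.** Let $\varepsilon_x(v)$ be the probability of switching after two records $(x,v)$. If it is zero, the rule fails in every one-person game in which $x$ pays $v$ and the other action pays more. By Fubini's theorem such $v$ form a null set. Hence for some $\theta>0$ the set $V=\{v:\varepsilon_0(v),\varepsilon_1(v)\ge\theta\}$ is not null.

Choose distinct numbers $v_1,v_2,\ldots\in V$ one at a time, maintaining the following property. Whenever distinct chosen numbers are put into some entries of a payoff table, almost every completion of the table lies outside the exceptional null set. By Fubini's theorem each step excludes only a null set of candidates. It follows that the rule $\delta$-learns every admissible game whose payoffs are distinct terms of the sequence.

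Pass to a monotone subsequence. Ramsey's theorem says that every finite coloring of the pairs from an infinite set is constant on the pairs from some infinite subset. Apply it to finer and finer roundings of the switching probabilities, and take a diagonal subsequence. We may then assume that the probability of switching after $(x,v_k),(y,v_l)$ converges as $\min(k,l)\to\infty$, to a limit depending only on $x$, $y$, and the sign of $v_l-v_k$. These limits define an ordinal rule, which satisfies i) by the choice of $V$.

Given an admissible game, realize its payoff rankings with later and later terms of the sequence. The transition matrices converge to that of the ordinal rule. Any limit of their stationary distributions is stationary for that rule and gives $(e,e)$ probability at least $1-2\delta$. At least one of its ergodic components does so too. ∎

Suppose from now on that theorem 2 is false. Claim 1 gives a sequence of ordinal rules along which $\pi(e,e)\to1$ in every admissible game. All limits refer to this sequence. Write $X\lesssim Y$ for $X=O(Y)$, and $X\ll Y$ for $X=o(Y)$. We pass to subsequences freely, so for any two quantities under discussion either $X\ll Y$ or $X\gtrsim Y$.

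In the state $(a,b)$, player $i$ is *parked* at $b_i$ if $a_i=b_i$, and is *moving* otherwise. A parked player *starts* if she now switches. A mover *stops at* $b_i$ if she now repeats it. A mover *leans to $x$* if, of $a$ and $b$, the one in which she plays $x$ pays her more. In games without ties, an ordinal rule consists of ten numbers:

* At rest, a player parked at $x$ starts, or *experiments*, with probability $\varepsilon_x>0$.
* Otherwise she starts with probability $q_x^+$ if her payoff has just risen, and $q_x^-$ if it has just fallen. Let $q_x=\max(q_x^+,q_x^-)$.
* A mover who leans to 0 stops with probability $\alpha$ when at 0, and $\alpha'$ when at 1.
* A mover who leans to 1 stops with probability $\beta$ when at 1, and $\beta'$ when at 0.

Name the actions so that $\varepsilon_1\le\varepsilon_0$.

The *frequency* of an event is its long-run rate per period under $\pi$. Arrivals at a rest state are as frequent as departures from it. Therefore
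$$\text{arrivals at rest have frequency}\lesssim\varepsilon_0;\quad\text{arrivals at rest at }a\ne e\text{ have frequency}\ll\varepsilon_0.\tag{1}$$
If $a\ne e$ consists entirely of ones, the second bound improves to $\ll\varepsilon_1$.

As long as no one starts or stops, the process alternates between $(a,b)$ and $(b,a)$. We then say that it stays on the *link* $\{a,b\}$. A link with one mover is an *edge*. In a two-person game the other two links are the *diagonals*.

On a link there are at most eight *opportunities* to start or stop, each of which comes up every second period. Let $R$ be the sum of their probabilities. The link is left within two periods with probability between $R/8$ and $R$. Summing a geometric series gives the following estimate.

**(R)** During a stay on a link, an opportunity of probability $p$ is taken with probability $\lesssim p/R$. It is taken with probability $\gtrsim p/R$ if it comes up in the first period, or if those that do have probabilities bounded away from one. If the opportunities simultaneous with it also have probabilities bounded away from one, it is taken alone with probability $\gtrsim p/R$.

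## 6. Proof of theorem 2

**Claim 2.** *We have $\varepsilon_0\ll\alpha$ and $\lambda:=\varepsilon_0\alpha'/\alpha\ll\varepsilon_1$. In particular, $\varepsilon_0\to0$ and $\alpha'\ll\alpha$.*

**Proof.** Take the one-person game in which 0 is better. By stationarity, $\pi(0,1)=\pi(1,0)=:J$, and
$$\varepsilon_0\pi(0,0)=\alpha J,\qquad\varepsilon_1\pi(1,1)=\alpha'J.$$
Since $\pi(0,0)\to1$, both $J$ and $\pi(1,1)$ tend to zero. The claim follows. ∎

If $e_i=0$, lone experiments by $i$ at $e$ have frequency $(1-o(1))\varepsilon_0$. By (1),
$$\text{after such an experiment, the next rest is at }e\text{ with probability }1-o(1).\tag{2}$$

We shall use the following two-person games. Joint actions are written $a_1a_2$ and ranked from best to worst.

| Game | Player 1 | Player 2 | Exceptional edge |
|---|---|---|---|
| $\Gamma_0$ | $01\succ00\succ10\succ11$ | $10\succ01\succ00\succ11$ | $\{00,01\}$ |
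| $\Gamma_1$ | $10\succ01\succ11\succ00$ | $01\succ11\succ10\succ00$ | $\{01,11\}$ |

In both games $e=01$. In $\Gamma_z$, every mover leans to $z$ except on the exceptional edge. In both games a parked player's payoff falls on arrival at $00$ or $11$, and rises on arrival at $01$ or $10$.

**Claim 3.** $q_1\ll\alpha$.

**Proof.** Suppose that $q_1\gtrsim\alpha$. In each of three cases we contradict (2).

*Case 1: $\alpha\gtrsim1$.* Take three players. Player 1 prefers every joint action in which she plays 0 to every one in which she plays 1. Player 2 has the ranking
$$010\succ110\succ000\succ\{011,111\}\succ100\succ001\succ101,$$
with the middle pair ordered so that she starts with probability $q_1$ in the state $(011,111)$. Player 3 has the same ranking with the last two coordinates exchanged. The dominant actions form $e=011$, and everyone prefers $000$ to $111$. After an experiment by player 1, the path
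$$(011,111)\to(111,000)\to(000,000)$$
has probability $(1-\alpha')q_1^2\alpha^3\gtrsim1$.

*Case 2: $\alpha\to0$ and $\max(\beta,\beta')\gtrsim1$.* Use $\Gamma_1$, exchanging player 2's top two entries if necessary so that she starts with probability $q_1$ in $(01,11)$. By (R), an experiment by player 1 leads to $(11,00)$ with probability $\gtrsim1$. From there the process comes to rest at $00$ or $11$ with probability at least $\beta'^2+(1-\beta')^2\beta^2\gtrsim1$.

*Case 3: $w:=\max(\alpha,\beta,\beta')\to0$.* Use $\Gamma_z$, where $z=0$ if $w=\alpha$ and $z=1$ otherwise. Let $F$ be the exceptional edge, and let $F'=\{zz,10\}$ be its image when the players are exchanged. Every stopping probability is at most $w$. There is an action $y$ at which, on every link but $F$, a mover stops with probability exactly $w$.

An experiment by player 1 leads to a diagonal with probability $\gtrsim1$. To see this, apply (R) to player 2's first opportunity if $q_1^-\gtrsim q_1$, and to her second otherwise. It remains to show that from a diagonal the next rest differs from $01$ with probability $\gtrsim1$.

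Divide the path into *rounds*. A round begins on a diagonal. It ends when the process comes to rest, when someone stops on $F$ or $F'$, or when the process returns from an edge to a diagonal. It is a *success* if it ends at rest elsewhere than at $01$. It is a *failure* if it ends in one of the first two ways and is not a success. We continue until the first success or failure. It suffices to show, conditional on the state in which a round begins, that
$$P(\text{this round fails})\lesssim P(\text{this round or the next succeeds}),\tag{3}$$
because summing over rounds then shows that success has probability $\gtrsim1$.

Exchanging the players preserves the transition probabilities from all states not on $F$ or $F'$. It fixes the two states on $\{00,11\}$. It swaps the two states on $\{01,10\}$, and each of these leads to the other with probability $1-o(1)$. So, up to a factor $1+o(1)$, a round is as likely to reach $F'$ as to reach $F$. It is also as likely to end at rest at $10$ without reaching either edge as to do so at $01$.

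By (R), a stay on $F$ or $F'$ ends with a stop with probability $\lesssim w/(w+q_z)$. If $q_z\le1/2$, a stay on $F'$ ends at rest with probability $\gtrsim w/(w+q_z)$, and this is a success. Hence (3) holds.

If $q_z>1/2$, a stop on $F$ or $F'$ has probability $\lesssim w$, so it is enough to show that the right side of (3) is $\gtrsim w$. On $\{00,11\}$ the players stop together at $yy$ with probability $\gtrsim w^2/w=w$. On $\{01,10\}$ a specified player stops alone at $y$ with probability $\gtrsim1$, and the process then arrives at $yy$ along an edge. Specify the player so that this edge is not $F$. In the next step the process comes to rest at $yy$ with probability $w(1-q_y^-)$, or begins a round on $\{00,11\}$ with probability $(1-w)q_y^-$. Whatever the value of $q_y^-$, success has probability $\gtrsim w$. ∎

Define
$$\mu=\varepsilon_1+\varepsilon_0q_1/\alpha.$$
By claims 2 and 3, $\lambda\ll\mu\lesssim\varepsilon_0$.

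**Claim 4.** $q_0\ll\alpha$.

**Proof.** Let $L_i$ be the frequency with which player $i$ stops at 1. It equals the frequency with which she starts from 1. We begin with two estimates.

First, take a two-person game in which $e_1=0$ and player 2 leans to 0 on $\{10,11\}$. While player 1 is parked at 1, the process is either at rest or on this edge. At rest, she starts with probability $\varepsilon_1$, and the edge is entered with probability at most $\varepsilon_0$. During a stay on the edge she starts with probability $\lesssim q_1/\alpha=o(1)$. So each stop at 1 keeps her there for an expected time $\gtrsim1/\mu$. All of this time is spent out of equilibrium, hence
$$L_1\ll\mu.\tag{4}$$

Second, suppose in addition that player 2 has her ranking from $\Gamma_0$. Suppose that player 1 leans to 0 on both of her edges, and that on both diagonals her probability of stopping at 1 is at least $\alpha'$. Then $e=01$. Counting player 2's experiments at $e$ and, by (R), her reactions to those of player 1, we obtain
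$$\mu\lesssim L_2=\beta\pi(00,01)+\alpha'\big[\pi(00,11)+\pi(10,01)+\pi(10,11)\big].$$
To bound the second term, note that
$$L_1\ge\alpha'\big[\pi(00,11)+\pi(00,10)+\pi(01,10)\big].$$
The predecessors of $(10,01)$ give $\pi(10,01)\le\pi(00,10)+\pi(01,10)+L_1$. Also, $\alpha'(1-q_1)\pi(10,11)$ is at most the frequency of arrivals at rest at $11$, which is $\ll\varepsilon_1$. By (4) the second term is therefore $\ll\mu$, and so
$$\beta\pi(00,01)\gtrsim\mu.\tag{5}$$

Now suppose that $q_0\gtrsim\alpha$. We reach a contradiction in three steps.

*Step 1. We show that*
$$\varphi:=\frac{\varepsilon_0\beta}{\alpha+\beta+\beta'}\ll\mu.\tag{6}$$

Assume first that $\alpha\to0$ or $q_0^-\gtrsim1$. Give player 1 the ranking $11\succ00\succ10\succ01$ and player 2 the ranking $00\succ10\succ01\succ11$. Then $e=00$. After an experiment by player 2, player 1 starts before player 2 stops with probability $\gtrsim1$. This follows from (R), applied to her first opportunity if $q_0^-\gtrsim q_0$, and otherwise to her second, in which case $\alpha\to0$. The process is then on a diagonal, where player 1 has just moved to 1 and leans to 1. By (R) she stops at 1 with probability $\gtrsim\beta/(\alpha+\beta+\beta')$. Thus $L_1\gtrsim\varphi$, and (4) gives (6).

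In the remaining case $\alpha\gtrsim1$, $q_0^-\to0$, and $q_0^+\gtrsim1$. Take three players. Each of players 1 and 3 prefers every joint action in which she plays 0 to every one in which she plays 1. Among the former, she prefers those with more ones. Player 2 has the ranking
$$001\succ011\succ100\succ000\succ101\succ010\succ110\succ111.$$
Action 0 is dominant for everyone, so $e=000$. An experiment by player 1 leads to $(100,011)$ with probability $(1-\alpha')(q_0^+)^2\gtrsim1$. There player 2 stops at 1 with probability $\beta$. Hence $L_2\gtrsim\varepsilon_0\beta\gtrsim\varphi$.

While player 2 is parked at 1, the process comes to rest within three periods with probability $\gtrsim1$, from any state. Indeed, let each mover stop at 0 at her first opportunity. The only start whose probability is not $o(1)$ occurs when one of players 1 and 3 is parked at 0 and the other has just moved to 1. If it occurs, the first mover returns to 0 and stops. Her payoff then falls as the second returns to 0, so she stays parked with probability $1-o(1)$ while the second stops.

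It follows that player 2 starts with probability $\lesssim q_1$ during each spell of motion. The argument for (4) now gives $L_2\ll\mu$, which proves (6).

Since $\mu\lesssim\varepsilon_0$, (6) implies that $\beta\ll\alpha+\beta'$. In particular $\beta\to0$.

*Step 2. We show that $q_0^-\to0$.* Give player 2 her ranking from $\Gamma_0$. Give player 1 the ranking $00\succ10\succ01\succ11$ if $\beta\ge\alpha'$, and $00\succ01\succ10\succ11$ otherwise. In $(01,10)$ she stops with probability $\max(\beta,\alpha')$, and both (4) and (5) apply. Her payoff falls in $(00,01)$, so
$$\mu\gg L_1\ge\beta\pi(01,10)\ge\beta(1-\beta)q_0^-\pi(00,01)\gtrsim q_0^-\mu.$$

*Step 3. We show that in $\Gamma_0$, starting from $(00,01)$, the process comes to rest before returning to $(00,01)$ with probability $\gtrsim\alpha+\beta'$.*

We first obtain the bound $\alpha$. Suppose that $q_0^+>1/2$. With probability $\gtrsim1$ the next state is $(01,10)$. By (R), with probability $\gtrsim1$ player 2 then stops alone at 0, producing $(10,00)$. Rest follows with probability $\alpha(1-q_0^-)\gtrsim\alpha$.

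Suppose instead that $q_0^+\le1/2$. Within two periods the process is at rest or on a diagonal with probability at least
$$(1-\beta)\Big[q_0^++(1-q_0^+)\big((1-\beta')q_0^-+\beta'(1-q_0^-)\big)\Big]\gtrsim q_0.$$
From the diagonal, by (R), it passes to rest or to the edge $\{00,10\}$ with probability $\gtrsim1$. From that edge it comes to rest with probability $\gtrsim\alpha/(\alpha+q_0)\gtrsim\alpha/q_0$. The product is again $\gtrsim\alpha$.

The bound $\beta'$ needs a proof only if $\alpha\to0$. With probability $1-\beta$ the next state is $(01,00)$ or $(01,10)$. From the latter, player 1 stops alone at 0 with probability $\gtrsim1$, which also produces $(01,00)$. Rest then follows with probability $\beta'(1-q_0^-)\gtrsim\beta'$. This completes step 3.

By step 3 and (1), $\pi(00,01)\lesssim\varepsilon_0/(\alpha+\beta')$ in $\Gamma_0$. Combining this with (5), (6), and $\beta\ll\alpha+\beta'$ gives
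$$\mu\lesssim\frac{\varepsilon_0\beta}{\alpha+\beta'}\lesssim\varphi\ll\mu,$$
which is impossible because $\mu>0$. ∎

We now know that $q_0$, $q_1$, and $\alpha'$ are all $\ll\alpha$. So as long as all movers lean to 0, a spell of motion has expected length $O(1/\alpha)$. With probability $1-o(1)$ it contains no new start and no stop at 1.

Consider the following four-person game. Each player prefers every joint action in which she plays 0 to every one in which she plays 1, with a single exception:

| Player | Exception |
|---|---|
| 1 | $1000\succ0000$ |
| 2 | $1100\succ1000$ |
| 3 | $0011\succ0001$ |
| 4 | $0011\succ0010$ |

Such a ranking is obtained by putting the exceptional pair eighth and ninth among the sixteen joint actions. Movers lean to 0 except on these four edges.

In an equilibrium, anyone who plays 1 must be at her exceptional joint action. This leaves $0000$, $1000$, and $0011$. Player 1 gains by deviating from the first, and player 2 from the second. So the game is admissible, with $e=0011$.

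Let $T$ be the set of states in which neither player 3 nor player 4 is parked at 1.

**Claim 5.** *The frequency of entries into $T$ is positive and $\gtrsim\lambda$.*

**Proof.** It is positive because players 3 and 4 can experiment together at $e$.

By (R), an experiment by player 1 at $e$ ends with her stopping alone at 1 with probability $\gtrsim\alpha'/\alpha$. So passages from $e$ to rest at $1011$ have frequency $\gtrsim\lambda$. We show that each leads into $T$, before any return to $e$, with probability $\gtrsim1$.

Let the process be at rest at $a=1011$ or $a=1001$. Call it an *upset* if someone parked at 1 starts or some mover stops at 1. All movers lean to 0 while players 1 and 4 are parked at 1. So the probability of an upset between one period of rest and the next is
$$\lesssim\varepsilon_1+\varepsilon_0(q_1+\alpha')/\alpha=\mu+\lambda\lesssim\mu.$$
For each $j$ with $a_j=1$, the upset consisting only of a start by $j$ has probability $\gtrsim\mu$, since she can experiment herself or react to an experiment by player 2. Hence the first upset is of this form with probability $\gtrsim1$.

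Apply this at $1011$ with $j=3$. With probability $1-o(1)$ all movers then stop at 0, and the process rests at $1001$. Apply it again with $j=4$. The resulting state lies in $T$. ∎

**Claim 6.** *The frequency of exits from $T$ is $\ll\lambda$.*

**Proof.** Let $S\subset T$ consist of the states in which player 3 or 4 has just moved to 1. In any state of $T$ in which one of them is moving, all movers lean to 0. An exit requires one of them to stop at 1, so exits have frequency at most $2\alpha'\pi(S)$. It suffices to prove that $\pi(S)\ll\varepsilon_0/\alpha$.

At a visit to $S$, begin a *run*, and mark a player $k\in\{3,4\}$ who has just moved to 1. The run ends when $k$ stops, anyone starts, or anyone stops at 1. Begin the next run at the first visit to $S$ not yet covered. The runs cover all visits to $S$, and each has expected length $O(1/\alpha)$.

Every other mover gets her first opportunity to stop at 0 no later than $k$ does. All of them get such opportunities every second period, each with probability $\alpha$. Among at most four independent, identically distributed waiting times, a given one is maximal with probability at least $1/4$. Starts and stops at 1 have probability $o(1)$ during a run. So with probability at least $1/4-o(1)$, the run ends with the process at rest in $T$.

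Such a rest is not at $e$. By (1), runs have frequency $\ll\varepsilon_0$, and therefore $\pi(S)\ll\varepsilon_0/\alpha$. ∎

Entries into $T$ and exits from $T$ have the same frequency. Claims 5 and 6 are therefore contradictory, whether $\lambda$ is positive or zero. This proves theorem 2. ∎

## 7. Non-generic payoffs

Learning by repeated trials relies on everyone noticing every change of action. Young (2009) needs less. He calls a game *interdependent* if, at every joint action, every nonempty proper group of players can change some outsider's payoff by changing its own actions. For two players he needs no such condition. Both results can be recovered with one more period of recall.

**Theorem 3.** *For all $N$, $m$, and $\delta>0$ there is an ordinal rule with recall four that has the following property. It $\delta$-learns every game with at most $N$ players, at most $m$ actions per player, and a pure Nash equilibrium, provided that the game is interdependent or has two players.*

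**Proof.** The idea is to encode Young's discontent mood in the player's own sequence of actions, and to let it spread as it does in his proof. Letters now denote actions. A player's *word* is the list of her last four actions. As before, $\eta=\sqrt\varepsilon$. There are four kinds of words.

*Quiet words* have the form $xxxx$. The player repeats $x$. She trembles with probability $\varepsilon$ if her last two payoffs are equal, and with probability $\eta$ otherwise.

*Test words* occur while she tries out $y\ne x$ from $x$. A test lasts one period if $x\ne0$, and two periods if $x=0$. The successive words are
$$xxxy,\ xxyx,\ xyxx,\ yxxx\qquad\text{or}\qquad 000y,\ 00yy,\ 0yy0,\ yy00,\ y000.$$
Each of these determines $x$, $y$, and the stage of the test. If her remembered payoffs from $x$ are all equal and none from $y$ exceeds them, she continues along the sequence, ending at $xxxx$. Otherwise she chooses uniformly at random.

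*Search words* contain neither $000$ nor two adjacent nonzero actions. No quiet or test word is of this kind. The player chooses uniformly among the actions that give another search word, and trembles with probability $\eta$.

After *any other word* she chooses uniformly at random. In this proof, only the events of probability $\varepsilon$ or $\eta$ are called trembles.

Property (b) of section 4 holds, because a lone test at an equilibrium runs its course unless someone else trembles. To prove (a) we use three facts.

i) For some $K=K(m)$, every search word leads to every search word in exactly $K$ periods, without trembles, with probability at least $c$. The reason is that search sequences are the arbitrary concatenations of blocks $0y$ and $00y$ with $y\ne0$, and the two block lengths are coprime.

ii) A searcher can become quiet at any action by means of one tremble and boundedly many steps of probability at least $c$. She goes from $0y00$ to $y000$, or from $0x0x$ to $x0xx$ for $x\ne0$, and then completes the test. Whatever her payoffs, she continues a test with probability at least $1/m$.

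iii) Suppose her word is $xxxy$, and her last three payoffs $v_1,v_2,v_3$ satisfy $v_1\ne v_2$ or $v_3>v_2$. Then she reaches a search word within four periods with probability at least $c$. If $x=0$, she plays $0$. If $y=0$, she plays $x,0$. Otherwise she plays $x,0,0,x$. At each of these steps the rule has her choosing uniformly at random.

Call a state *settled* if every word is a quiet or search word. From any state, a settled state is reached in bounded time with probability at least $c$. To see this, let no one tremble, let players with test words complete their tests, and let those with words of the fourth kind repeat their last action.

In a settled state, the set of searchers and the actions of the quiet players stay fixed until someone trembles. Two operations are available.

* We can *retire* any searcher at any action, by ii).
* We can *recruit* a quiet player whose payoff depends on the searchers' joint action, given the actions of the quiet players. By i), steer the searchers through two joint actions that give her different payoffs. When her payoff changes, let her tremble to a different action, and apply iii).

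A given operation is completed within a block of bounded length with probability at least $c\eta$. The probability of any tremble in the block is $O(\eta)$. Hence the first block containing a tremble comes within expected time $O(1/\eta)$, and it performs the chosen operation with probability at least $c$.

Starting from a settled state, retire all searchers. If the resulting joint action is an equilibrium, we have reached $E$. Otherwise wait an expected time $O(1/\varepsilon)$ for the next tremble. With probability at least $c$ it is a lone profitable deviation, and by iii) the deviator becomes the only searcher.

If the game is interdependent, recruit the other players one at a time. Then retire everyone at a pure equilibrium.

If there are two players, proceed in the same way whenever the second player can be recruited. If she cannot, her payoff at her current action does not depend on the searcher's action. Retire the searcher at the profitable deviation, which strictly raises the sum of the payoffs, and begin again. This can happen at most $|A|$ times.

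In both cases the attempt has boundedly many stages. So (a) holds, and the theorem follows by taking $\varepsilon$ small. ∎

## 8. Extensions

Theorem 2 concerns one rule that must work for almost all payoffs at once. For ordinal rules this uniformity is automatic, because there are only finitely many admissible payoff rankings. Hence no family of ordinal rules with recall two can drive the proportion of equilibrium play to one, from every initial state, in every admissible game. This is so even if the noise level is chosen separately for each game. For rules that use numerical payoffs, our proof does not cover such game-by-game tuning.

The proof also uses the same rule for every player and for every number of players from one to four, and it uses players with two actions. It leaves open what recall two can achieve when players know their identities or their exact number, or when everyone has many actions. For interdependent games, theorems 2 and 3 show that the least sufficient recall is three or four. We have not determined which.

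For games without ties, under the criterion that Young's rule meets, the answer is exact. Moods and benchmarks can be replaced by a memory of three periods, and they cannot be replaced by a memory of two.

## References

Babichenko, Yakov (2012), "Completely uncoupled dynamics and Nash equilibria," *Games and Economic Behavior*, 76, 1-14.

Foster, Dean P., and H. Peyton Young (2006), "Regret testing: learning to play Nash equilibrium without knowing you have an opponent," *Theoretical Economics*, 1, 341-367.

Germano, Fabrizio, and Gábor Lugosi (2007), "Global Nash convergence of Foster and Young's regret testing," *Games and Economic Behavior*, 60, 135-154.

Goto, Tatsuhiko, Takeshi Hatanaka, and Masayuki Fujita (2011), "Payoff-based inhomogeneous partially irrational play for potential game theoretic cooperative control of multi-agent systems," arXiv:1107.4838.

Hart, Sergiu, and Andreu Mas-Colell (2006), "Stochastic uncoupled dynamics and Nash equilibrium," *Games and Economic Behavior*, 57, 286-303.

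Jaggard, Aaron D., Neil Lutz, Michael Schapira, and Rebecca N. Wright (2014), "Self-stabilizing uncoupled dynamics," arXiv:1403.5791.

Marden, Jason R., and Jeff S. Shamma (2012), "Revisiting log-linear learning: asynchrony, completeness and payoff-based implementation," *Games and Economic Behavior*, 75, 788-808.

Marden, Jason R., H. Peyton Young, Gürdal Arslan, and Jeff S. Shamma (2009), "Payoff-based dynamics for multiplayer weakly acyclic games," *SIAM Journal on Control and Optimization*, 48, 373-396.

Pradelski, Bary S. R., and H. Peyton Young (2012), "Learning efficient Nash equilibria in distributed systems," *Games and Economic Behavior*, 75, 882-897.

Young, H. Peyton (2009), "Learning by trial and error," *Games and Economic Behavior*, 65, 626-643. Working paper version, July 2007.

Zhu, Minghui, and Sonia Martínez (2013), "Distributed coverage games for energy-aware mobile sensor networks," *SIAM Journal on Control and Optimization*, 51, 1-27.
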